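# Adaptive Gradient Methods Can Provably Diverge When the Window Is Out of Step with the Epoch

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad-window preconditions each step by the gradients of the last epoch, and it converges under the strong growth condition when the data are shuffled once. We ask what happens when the window length $w$ differs from the epoch length $m$, or when the data are reshuffled. Convergence on all smooth problems with bounded gradients holds if and only if the order is fixed and $m$ divides $w$. For a fixed order and any other $w>m$, we determine the largest tolerable strong growth constant up to absolute factors. It is $\max\{1,w/(\sqrt{mk}\,p^{1/4})\}$, where $k$ is the distance from $w$ to the nearest multiple of $m$. Here $p$ is the dimension $d$ for the diagonal method, but only $\min\{d,m/k\}$ for the full-matrix method. Under reshuffling, windows of at least two epochs obey the same law with $k=1$. The one-epoch window then diverges at a bounded growth constant, already in the plane.

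## 1 Introduction

Our subject is the finite sum problem

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1m\sum_{j=1}^m f_j(x),\tag{1}$$

where each $f_j$ is the smooth, possibly non-convex loss of one mini-batch. AdaGrad (Duchi et al., 2011) preconditions by all past gradients, while windowed variants keep only recent ones (Zeiler, 2012; Agarwal et al., 2019). Huang et al. (2021) proved an $\tilde O(T^{-1/2})$ rate for full and diagonal AdaGrad-window under the strong growth condition, with any growth constant $r$.

Their method shuffles once and uses a window of exactly one epoch. We ask whether these two choices are needed, and what changing them costs. We measure the cost by the *critical constant* $r^*$, the infimum of the $r\ge1$ at which convergence can fail.

**Table 1:** The critical constant $r^*$, up to absolute factors. Entries below $1$ are to be read as $1$, and $k=\operatorname{dist}(w,m\mathbb Z)$.

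| Order | Window | Full version | Diagonal version | Source |
|---|---|---|---|---|
| Fixed | $w=m$ | $\infty$ | $\infty$ | Huang et al. (2021) |
| Fixed | $m\mid w$ | $\infty$ | $\infty$ | Theorem 1 |
| Fixed | $w>m$, $k\ge1$ | $\dfrac{w}{\sqrt{mk}\,\min\{d,m/k\}^{1/4}}$ | $\dfrac{w}{\sqrt{mk}\,d^{1/4}}$ | Theorems 2, 3 |
| Reshuffled | $w\ge2m$ | $\dfrac{w}{\sqrt m\,\min\{d,m\}^{1/4}}$ | $\dfrac{w}{\sqrt m\,d^{1/4}}$ | Theorems 2, 3 |
| Reshuffled | $w=m$, $d\ge2$ | $1$ | $1$ | Theorem 4 |

Our contributions are the following.

- We give matching convergence and divergence thresholds. They are not monotone in the window length. For the full version with a fixed order and $d\ge m$, the windows $m,\ m+1,\ \lfloor3m/2\rfloor,\ 2m$ have $r^*=\infty,\ \Theta(m^{1/4}),\ \Theta(1),\ \infty$.
- We separate the two versions. The full threshold stops decreasing once $d\ge m/k$, whereas the diagonal threshold tends to $1$ as $d\to\infty$.
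- We show that the guarantees of Huang et al. (2021) cannot be extended to reshuffling, and we find how long a window restores them. In their own setting, we also reduce the factor $m^{5/2}$ in the epoch complexity to $m$.

**Sliding Windows vs. Exponential Averages.** The closest other work concerns diagonal methods with exponential averaging. Reddi et al. (2018) showed that a rare large gradient can drive Adam uphill, and Zhou et al. (2019) traced this to the correlation between a gradient and its normalizer. Our scalar examples use this mechanism. Under strong growth, Shi et al. (2021) and Zhang et al. (2022; 2026) proved convergence for long memory and divergence for short memory, without showing that the two regions meet. Our drift $F$ is an analogue of the Adam vector field of Dereich & Jentzen (2024). An & Huo (2026) study the related bias for Markov data. These works treat neither sliding windows nor full matrices.

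## 2 Preliminaries

**Notations.** Throughout, $m\ge3$, and $c,C$ are positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{(s)}$ for the Schatten $s$-norm. The all-one vector is $\mathbf 1$. Negative powers of a singular matrix are taken on its range.

**AdaGrad-window.** Epoch $t$ follows a permutation $\pi_t$, and $g_{t,i}=\nabla f_{\pi_t(i)}(x_{t,i})$. Let $V_{t,i}$ be the sum of $gg^\top$ over the latest $w$ gradients, including the current one. If fewer are available, all are used. The update is

$$x_{t,i+1}=x_{t,i}-\eta_tu_{t,i},\qquad u_{t,i}=\begin{cases}V_{t,i}^{-1/2}g_{t,i}&\text{(full version)},\\ \operatorname{diag}(V_{t,i})^{-1/2}g_{t,i}&\text{(diagonal version)},\end{cases}$$

with $\eta_t=\eta/\sqrt t$ and $x_{t+1,1}=x_{t,m+1}$. Write $x_t=x_{t,1}$. We have $\|u_{t,i}\|\le\kappa$, where $\kappa=1$ for the full version and $\kappa=\sqrt d$ for the diagonal version.

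**Sampling Strategy.** In a *fixed order*, all $\pi_t$ are equal. As in Huang et al. (2021), a guarantee must then hold for every outcome of the initial shuffle. Under *reshuffling*, the $\pi_t$ are independent and uniform. Our sharp law covers two regimes:

- **(F)** The order is fixed and $w\ge m$. Put $k=\operatorname{dist}(w,m\mathbb Z)$.
- **(R)** The data are reshuffled and $w\ge2m$. Put $k=1$.

Let $p=\min\{d,m/k\}$ for the full version and $p=d$ for the diagonal version. Define

$$\delta=\frac{m\sqrt k}{w},\qquad \Psi=\frac{\sqrt m}{\delta\,p^{1/4}}=\frac{w}{\sqrt{mk}\,p^{1/4}},$$

with $\Psi=\infty$ if $k=0$.

## 3 Main Results

**Assumptions.**

(A1) $f\ge f^*>-\infty$, and every $\nabla f_j$ is $L$-Lipschitz.

(A2) $\|\nabla f_j(x)\|\le\Gamma$ for all $j$ and $x$.

(A3) $\frac1m\sum_j\|\nabla f_j(x)\|^2\le r^2\|\nabla f(x)\|^2$ for all $x$ (strong growth).

We say that the method *diverges* on a problem if, for every $\eta>0$, there is a nonempty open set of initial points from which $f(x_t)\to\infty$ and $\inf_t\|\nabla f(x_t)\|>0$. Under reshuffling, this must happen with probability at least $0.99$.

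**Theorem 1** (Windows that always converge). *For both versions and all $w,d\ge1$:*

*(a) If the order is fixed and $m\mid w$, then (A1) and (A2) imply $\min_{t\le T}\|\nabla f(x_t)\|\to0$.*

*(b) In every other case, the method diverges on a problem satisfying (A1)–(A3) for some $r$. One problem serves for all fixed orders. For the diagonal version, any $r>1$ is possible once $d$ is large enough.*

**Theorem 2** (Convergence below the threshold). *In regime (F) or (R), assume (A1) and (A3) with $r\le c\Psi$. Let $\Delta=f(x_1)-f^*$. For all $\eta>0$ and $T\ge4\lceil w/m\rceil$,*

$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|\le\frac{Cr\sqrt w}{m\sqrt T}\Big(\frac\Delta\eta+mw\kappa^2L\eta\ln T\Big).\tag2$$

**Theorem 3** (Divergence above the threshold). *In regime (F) with $k\ge1$ and any given order, or in regime (R), the method diverges on a problem satisfying (A1)–(A3) with $r\le C\max\{1,\Psi\}$.*

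**Theorem 4** (Divergence of the reshuffled one-epoch window). *Under reshuffling with $w=m$ and $d\ge2$, both versions diverge on a problem satisfying (A1)–(A3) with $r\le C$.*

## 4 Overview of Analysis

Given $G=[g_1,\dots,g_m]\in\mathbb R^{d\times m}$, run the method on the linear functions $g_j^\top x$. Let $Q=\lceil w/m\rceil$, take any $t>Q$, and put

$$F(G)=\mathbb E\sum_{i=1}^mu_{t,i},\qquad b=G\mathbf 1,\qquad D(G)=b^\top F(G),\qquad\rho(G)=\frac{\sqrt m\,\|G\|_F}{\|b\|}.$$

An epoch descends on average when $D(G)>0$, and $\rho(G)$ is the growth constant of $G$. The first lemma transfers this to smooth problems. All lemmas are proved in the appendix.

**Lemma 1.** *Assume (A1) in regime (F) or (R). Let $G_t$ have columns $\nabla f_j(x_{t-Q})$. For $t\ge2Q$,*

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\frac{\eta_t}m\,\mathbb ED(G_t)+Cmw\kappa^2L\eta_t^2.$$

### 4.1 Lower Bound of D

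**Lemma 2.** *In regime (F) or (R), every $G\ne0$ satisfies*

$$\sqrt{w/m}\;D(G)\ge c\,\frac{\|b\|^2}{\|G\|_F}-C\delta^2\sqrt p\,\|G\|_F.\tag3$$

The main difficulty is to replace $d$ by $m/k$ in the full version. We express the effect of the sliding window through a linear equation involving triangular truncation. Solving it in the Frobenius norm gives $\sqrt d$. Combining the Schatten $4$- and $8$-norms gives $\sqrt{m/k}$, with no logarithmic loss.

*Proof of Theorems 2 and 1(a).* We have $\delta^2\sqrt p=m/\Psi^2$, and (A3) gives $\sqrt m\|G_t\|_F\le r\|G_t\mathbf 1\|$. If $r\le c\Psi$, the first term of (3) is at least twice the second. Hence

$$\frac{D(G_t)}m\ge\frac{cm}{r\sqrt w}\|\nabla f(x_{t-Q})\|,$$

which also holds when $G_t=0$. The step bound gives $\|x_{2Q}-x_1\|^2\le16mw\kappa^2\eta^2$. Since $\|\nabla f(x_1)\|^2\le2L\Delta$, smoothness gives $f(x_{2Q})-f^*\le2\Delta+16mw\kappa^2L\eta^2$. Now sum Lemma 1 over $2Q\le t\le T$. Using $\sum\eta_t\ge\eta\sqrt T/2$ and $\sum\eta_t^2\le\eta^2\ln T$ yields (2).

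If $k=0$, then (3) and (A2) give $D(G_t)\ge cm^2\|\nabla f(x_{t-Q})\|^2/(\Gamma\sqrt w)$ without (A3). The same summation proves Theorem 1(a). ∎

### 4.2 Upper Bound of D

**Lemma 3.** *In regime (F) with $k\ge1$, or in regime (R), some $G$ has $D(G)<0$ and $\rho(G)\le C\max\{1,\Psi\}$.*

In this matrix, one coordinate descends and keeps the growth constant small. About $p$ other coordinates ascend, and together they outweigh it. For the full version, each ascending coordinate occupies its own $O(k)$ positions in the epoch, so about $m/k$ of them fit.

## 5 Complexity Analysis

Taking $\eta=1/(\kappa\sqrt{mw})$ in (2), with $L$ and $\Delta$ treated as constants, gives the first corollary.

**Corollary 1** (Epoch complexity). *Under the conditions of Theorem 2, $\tilde O(r^2\kappa^2w^2/(m\epsilon^2))$ epochs suffice for $\min_t\mathbb E\|\nabla f(x_t)\|\le\epsilon\le1$.*

For $w=m$, a fixed order and constant $r$, this is $\tilde O(m\epsilon^{-2})$ for the full version and $\tilde O(md\epsilon^{-2})$ for the diagonal version. The bounds of Huang et al. (2021) are $\tilde O(m^{5/2}\epsilon^{-2})$ and $\tilde O(m^{5/2}d^3\epsilon^{-2})$. Solving $\Psi\asymp r$ for $w$ gives the second corollary.

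**Corollary 2** (Window length under reshuffling). *Let $r\ge C$. Among $w\ge2m$, the shortest window that converges on all problems satisfying (A1)–(A3) has length $\Theta(m+r\sqrt m\min\{d,m\}^{1/4})$ for the full version and $\Theta(m+r\sqrt m\,d^{1/4})$ for the diagonal version.*

## 6 The Strong Growth Condition Assumption

### 6.1 Functions Satisfying the Assumption

Linear objectives are unbounded below, so Lemma 3 is not yet a counterexample. We modify them away from the trajectory while preserving (A3) on all of $\mathbb R^d$.

**Lemma 4.** *For every $G$ with $b\ne0$, there is a smooth problem satisfying (A1)–(A3) with $r^2=1+9(\rho(G)^2-1)$ such that $\nabla f_j=g_j$ on a half-space $\{b^\top x\ge s_0\}$. For any window, sampling strategy and version with $D(G)<0$, the method diverges on this problem.*

### 6.2 Divergence under the Assumption

Lemmas 3 and 4 prove Theorem 3. Theorem 4 uses an additional nonlinear perturbation and is proved in Appendix E.

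*Proof of Theorem 1(b).* Following Reddi et al. (2018), take the row $g=(1,-a,\dots,-a)$ with $a=1/(m-1)$. Let $N$ count the occurrences of index $1$ in the window. The current gradient receives the weight $(wa^2+N(1-a^2))^{-1/2}$, which is strictly decreasing in $N$. The drift $F(g)$ is the mean weight of index $1$ minus the mean weight of the other indices.

In a fixed order with $m\nmid w$, the count $N$ takes its maximum $\lceil w/m\rceil$ at index $1$ and equals $\lfloor w/m\rfloor$ one step earlier. Under reshuffling, condition on the current index being $1$, and exchange $1$ with another index in the current permutation. This never increases $N$, and it decreases $N$ with positive probability. So $F(g)<0$ in both cases. Decreasing $a$ slightly gives $D(g)<0$. Append zero rows and apply Lemma 4.

For the last claim, take one all-one row and $d-1$ copies of $\varepsilon g/\sqrt{d-1}$. Then $\rho(G)^2\le1+\varepsilon^2\|g\|^2/m$, while the diagonal version has $D(G)=m^2/\sqrt w+\varepsilon\sqrt{d-1}\,D(g)$. Choose $\varepsilon$ small and then $d$ large. ∎

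## 7 Conclusion

The convergence of AdaGrad-window depends on how its window aligns with the data order. When the alignment is lost, the full version tolerates a level of noise that does not deteriorate beyond dimension $m/k$, while the diagonal tolerance vanishes as $d$ grows.

Our results have three limits. For $w<m$, and for reshuffling with $m<w<2m$, we prove that $r^*$ is finite but do not determine its order. The fixed-order thresholds concern the worst permutation rather than a typical one. Finally, like Huang et al. (2021), we add no stabilizing constant to $V_{t,i}$, and the proof of Theorem 4 relies on this.

## Appendix A: Proof of Lemma 1

Write $|H|=(H^\top H)^{1/2}$. For matrices of equal size, Araki & Yamagami (1981) proved that $\big\||H|-|\tilde H|\big\|_F\le\sqrt2\,\|H-\tilde H\|_F$.

The windows of epoch $t$ lie within epochs $t-Q,\dots,t$. These contain at most $3w$ steps, each of length at most $\sqrt2\kappa\eta_t$. All their iterates are therefore within $5w\kappa\eta_t$ of $\bar x=x_{t-Q}$.

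Fix a step of epoch $t$. Let $\tilde H\in\mathbb R^{d\times w}$ hold the gradients in its window, and let $H$ hold the gradients of the same components at $\bar x$. Then $\|H-\tilde H\|_F\le5w^{3/2}L\kappa\eta_t$. In both regimes, each index occurs at least $w/(3m)$ times in the window. Averaging over occurrences gives $b=G_t\mathbf 1=Hz$ with $\|z\|^2\le3m^2/w$.

Let $u,\tilde u$ be the directions computed from $H,\tilde H$, and let the unit vector $e$ select the current column. For the full version,

$$b^\top u=z^\top|H|e,\qquad b^\top\tilde u=z^\top|\tilde H|e+z^\top(H-\tilde H)^\top\tilde u.$$

Thus $|b^\top(u-\tilde u)|\le(1+\sqrt2)\|z\|\|H-\tilde H\|_F$. For the diagonal version, apply this to each row and sum, which costs a factor $\sqrt d$. In both cases $|b^\top(u-\tilde u)|\le Cmw\kappa^2L\eta_t$.

Smoothness gives

$$f(x_{t+1})\le f(x_t)-\eta_t\nabla f(x_t)^\top\sum_i\tilde u_i+\tfrac L2(m\kappa\eta_t)^2.$$

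Replace $\nabla f(x_t)$ by $\nabla f(\bar x)=b/m$, and then each $\tilde u_i$ by $u_i$. This changes the right side by at most $Cmw\kappa^2L\eta_t^2$. Under reshuffling, $\pi_{t-Q},\dots,\pi_t$ are independent of $\bar x$. So in both regimes $\mathbb E[b^\top\sum_iu_i\mid\bar x]=D(G_t)$. ∎

## Appendix B: Proof of Lemma 2

It suffices to treat the full version. The diagonal version follows by summing the case $d=1$ over the nonzero rows $G_l$, since $\sum_lb_l^2/\|G_l\|\ge\|b\|^2/\|G\|_F$ and $\sum_l\|G_l\|\le\sqrt d\|G\|_F$.

For $\lambda>0$, put

$$V=GG^\top,\qquad R=(V+\lambda^2I)^{-1},\qquad P=G^\top RG,\qquad B=b^\top Rb.$$

Then $0\preceq P\preceq I$. For $M\succeq0$ and $v$ in its range, $M^{-1/2}v=\frac2\pi\int_0^\infty(M+\lambda^2I)^{-1}v\,d\lambda$. In particular,

$$\frac2\pi\int_0^\infty B\,d\lambda\ge\frac{\|b\|^2}{\|G\|_F},\qquad\frac2\pi\int_0^\infty\operatorname{tr}P\,d\lambda=\operatorname{tr}V^{1/2}\le\sqrt{\min\{d,m\}}\,\|G\|_F.\tag4$$

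### B.1 Truncation to a band

**Lemma 5.** *For $n\le k$, let $\mathcal T$ act on $(n+k-1)\times n$ matrices by keeping the entries $(j,i)$ with $i\le j<i+k$ and zeroing the rest. Its Schatten operator norms $c_s$ satisfy $c_2\le1$, $c_4\le2.42$ and $c_8\le4.27$.*

*Proof.* The bound on $c_2$ is immediate. For the others we use the classical doubling argument (see Gohberg & Krein, 1970), keeping track of the constants.

Let $\gamma_s$ be the best constant in $\|N-N^*\|_{(s)}\le\gamma_s\|N+N^*\|_{(s)}$ over complex strictly upper triangular $N$. Then $\gamma_2=1$. Multiplying $N$ by $\sqrt{-1}$ gives the same inequality with the two signs exchanged. For $A_\pm=N\pm N^*$,

$$A_+^2+A_-^2=2(N^2+N^{*2}),\qquad A_+A_-+A_-A_+=2(N^2-N^{*2}).$$

Since $A_\pm$ are normal, Hölder's inequality gives

$$\|A_-\|_{(2s)}^2\le\|A_+\|_{(2s)}^2+2\gamma_s\|A_+\|_{(2s)}\|A_-\|_{(2s)}.$$

Hence $\gamma_{2s}\le\gamma_s+\sqrt{1+\gamma_s^2}$, so $\gamma_4\le1+\sqrt2$ and $\gamma_8\le5.03$.

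For a real rectangular $X$ and a half-integer $a$, let $X'_{ji}=\operatorname{sgn}(j-i-a)X_{ji}$. Order the indices of $\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ by the positions $j$ and $i+a$. The definition of $\gamma_s$ then gives $\|X'\|_{(s)}\le\gamma_s\|X\|_{(s)}$. So the triangular truncations $X\mapsto(X\pm X')/2$ have norm at most $(1+\gamma_s)/2$.

The map $\mathcal T$ is one such truncation on the first $k$ rows and another on the remaining rows. If $Y$ consists of row blocks $Y_1,Y_2$, then

$$\|Y\|_{(s)}^2=\|Y_1^\top Y_1+Y_2^\top Y_2\|_{(s/2)}\le\|Y_1\|_{(s)}^2+\|Y_2\|_{(s)}^2.$$

Therefore $c_s\le(1+\gamma_s)/\sqrt2$. ∎

### B.2 Fixed order

Label the components in their order of use, with indices modulo $m$. If $k=0$, every window matrix equals $(w/m)V$, and (4) proves the lemma. Let $k\ge1$, and choose one of the following representations:

- $w=qm+k$, with $\theta=1/q$ and $I_i=\{i-k+1,\dots,i\}$;
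- $w=qm-k$, with $\theta=-1/q$ and $I_i=\{i+1,\dots,i+k\}$.

Since $w\ge m$ and $k\le m/2$, we have $q\asymp w/m$ and $-\frac12\le\theta\le1$. The window matrix at step $i$ is $q(V+\theta W_i)$, where $W_i=\sum_{j\in I_i}g_jg_j^\top$.

Let $R_i=(V+\theta W_i+\lambda^2I)^{-1}$. Define $Z_{ji}=g_j^\top R_ig_i$ for $j\in I_i$, and $Z_{ji}=0$ otherwise. We have $R_i=R-\theta RW_iR_i$ and $\|G^\top Rb\|^2\le B$. Therefore

$$\sum_ib^\top R_ig_i=B-\theta(G^\top Rb)^\top Z\mathbf 1\ge\frac B2-\frac{\theta^2}2\|Z\mathbf 1\|^2.\tag5$$

The same identity gives $Z_{ji}=(P-\theta PZ)_{ji}$ for $j\in I_i$.

Split $\{1,\dots,m\}$ into at most $2m/k$ intervals $\mathcal C$ of length $k$, the last possibly shorter. For each of them put

$$J=\bigcup_{i\in\mathcal C}I_i,\qquad\Lambda_{\mathcal C}=\sum_{j\in J\cup\mathcal C}P_{jj},\qquad\sigma_{\mathcal C}^2=\sum_{j\in J\cup\mathcal C}\|g_j\|^2.$$

The set $J$ is a cyclic interval of $|\mathcal C|+k-1<m$ indices. Each index lies in at most three of the sets $J$. Hence

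$$\|Z\mathbf 1\|^2\le3k\sum_{\mathcal C}\|Z_{J\mathcal C}\|^2,\qquad\sum_{\mathcal C}\Lambda_{\mathcal C}\le4\operatorname{tr}P,\qquad\sum_{\mathcal C}\sigma_{\mathcal C}^2\le4\|G\|_F^2.\tag6$$

Each block satisfies $Z_{J\mathcal C}=\mathcal T(P_{J\mathcal C}-\theta P_{JJ}Z_{J\mathcal C})$. We solve this by a perturbation argument in the style of Meyers (1963). Since $\mathcal TZ_{J\mathcal C}=Z_{J\mathcal C}$, the equation can be rewritten as

$$Z_{J\mathcal C}=\mathcal T(Y+KZ_{J\mathcal C}),\qquad Y=\frac{2P_{J\mathcal C}}{2+\theta},\qquad K=\frac{\theta(I-2P_{JJ})}{2+\theta}.$$

Here $\|K\|\le|\theta|/(2+\theta)\le\frac13$. Since $c_2\le1$, it follows that $Z_{J\mathcal C}=\sum_{n\ge0}Z_n$, where $Z_0=\mathcal TY$ and $Z_{n+1}=\mathcal T(KZ_n)$.

The matrix $P_{J\mathcal C}$ is a submatrix of a positive semidefinite contraction with trace $\Lambda_{\mathcal C}$. Thus

$$\|Z_n\|\le\|Z_n\|_{(s)}\le4(c_s/3)^{n+1}\Lambda_{\mathcal C}^{1/s},\qquad s=2,4,8.$$

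Take the geometric mean of the bounds for $s=4$ and $s=8$, with weights $3/4$ and $1/4$. Since $c_4^{3/4}c_8^{1/4}<2.8$, this gives $\|Z_n\|\le4(2.8/3)^{n+1}\Lambda_{\mathcal C}^{7/32}$. Summing this bound and the bound for $s=2$ over $n$, we obtain

$$\|Z_{J\mathcal C}\|^2\le C\min\{\Lambda_{\mathcal C},\Lambda_{\mathcal C}^{7/16}\}.\tag7$$

By (4), (6) and (7), $\int_0^\infty\|Z\mathbf 1\|^2d\lambda\le Ck\sqrt d\,\|G\|_F$. For the second bound, note that $\Lambda_{\mathcal C}\le\sigma_{\mathcal C}^2/\lambda^2$ and

$$\int_0^\infty\min\{(\sigma/\lambda)^2,(\sigma/\lambda)^{7/8}\}\,d\lambda=9\sigma.$$

So $\int_0^\infty\|Z\mathbf 1\|^2d\lambda\le Ck\sum_{\mathcal C}\sigma_{\mathcal C}\le Ck\sqrt{m/k}\,\|G\|_F$ as well.

Finally, $\frac2\pi$ times the integral of the left side of (5) is $\sqrt q\,D(G)$. Since $\theta^2k\asymp\delta^2$, this proves (3). ∎

### B.3 Reshuffling

Fix a position $i$ in the epoch. Let $j$ be the current index, and let $N_a$ count the occurrences of index $a$ in the window. With $n=\lfloor(w-i)/m\rfloor\ge1$, we have $n\le N_a\le n+2$ and $w/(3m)\le n\le w/m$. The law of $(N,j)$ is invariant under relabeling the components.

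We use an exchangeable pair (Stein, 1986). Let $l$ be an independent uniform index, and obtain $N'$ from $N$ by exchanging entries $j$ and $l$. By invariance, $(N',l,j)$ has the law of $(N,j,l)$.

Put $M=\frac1n\sum_aN_ag_ag_a^\top$ and $S=(M+\lambda^2I)^{-1}$, and define $M',S'$ from $N'$ in the same way. Both $S$ and $S'$ lie between $R/3$ and $R$. Also $M'-M=\xi(g_lg_l^\top-g_jg_j^\top)$ with $|\xi|\le2/n$. Therefore

$$\mathbb E\,b^\top Sg_j=\mathbb E\,b^\top S'g_l=\mathbb E\,b^\top Sg_l-\mathbb E\,\xi\big[(b^\top Sg_l)(g_l^\top S'g_l)-(b^\top Sg_j)(g_j^\top S'g_l)\big].$$

The first term on the right is at least $B/(3m)$. Using $SVS\preceq S\preceq R$ and $P_{aa}\le1$, we get

$$\mathbb E(b^\top Sg_l)^2\le\frac Bm,\qquad\mathbb E(g_l^\top S'g_l)^2\le\frac{\operatorname{tr}P}m,\qquad\mathbb E(b^\top Sg_j)^2\le B,$$

$$\mathbb E(g_j^\top S'g_l)^2=\mathbb E(g_l^\top Sg_j)^2\le\frac{\operatorname{tr}P}{m^2}.$$

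Cauchy–Schwarz now gives

$$m\,\mathbb E\,b^\top Sg_j\ge\frac B3-\frac4n\sqrt{B\operatorname{tr}P}\ge\frac B6-\frac{24}{n^2}\operatorname{tr}P.$$

Since $u_{t,i}=n^{-1/2}M^{-1/2}g_j$, integrating with (4) and summing over $i$ proves (3). ∎

## Appendix C: Proof of Lemma 3

Write $\hat F=\sqrt{w/m}\,F$. On a single row, $\hat F$ is invariant under cyclic shifts and positive scaling.

**Lemma 6.** *In the regimes of Lemma 3:*

*(a) Every unit row $h$ satisfies $|\hat F(h)|\le C(|\sum_jh_j|+\delta)$.*

*(b) Some unit row $g$, supported on at most $3k$ consecutive indices, satisfies $\sum_jg_j\ge c\delta$ and $\hat F(g)\le-c\delta$.*

*Proof in regime (F).* In the notation of B.2, $\sqrt q\,F(h)=\sum_ih_i\omega_i$, where $\omega_i=(\|h\|^2+\theta W_i)^{-1/2}$. For a unit row, $|\omega_i-1|\le|\theta|W_i$ and $\sum_iW_i^2\le\sum_iW_i=k$. Cauchy–Schwarz gives (a).

For (b), put $n=\max\{k,2\}$, $s=1+\frac{k-1}{8\sqrt k}$ and $\tau=|\theta|/500$. Note that $n+k\le\min\{m,3k\}$. Define

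$$g_0=1,\qquad g_1=\dots=g_{k-1}=\frac1{8\sqrt k},\qquad g_{-n}=\dots=g_{-1}=-\frac{(1-\tau)s}n,$$

with all other entries zero. The squares of the entries other than $g_0$ sum to at most $\frac1{64}+(\frac1{\sqrt2}+\frac18)^2<\frac34$. So $W_i\ge1$ when $0\in I_i$, and $W_i\le\frac34$ otherwise.

If $\theta>0$, then $0\in I_i$ exactly at the positive entries. If $\theta<0$, then $0\in I_i$ exactly for $-k\le i\le-1$. In the latter case with $k=1$, the remaining negative entry has $W_{-2}=g_{-1}^2\ge W_0$.

Let $\omega$ be the largest weight at a positive entry. All the numbers $\|g\|^2+\theta W_i$ lie in $[\frac12,\frac72]$, so $\omega\le\sqrt2$. By the preceding cases, all negative entries have weight at least $\omega$, and at least half of them have weight at least $\omega+|\theta|/56$. Thus

$$\sqrt q\,F(g)\le s\omega-(1-\tau)s\big(\omega+|\theta|/112\big)\le-\tau s.$$

Also $\sum_jg_j=\tau s\ge|\theta|\sqrt k/4000$. Normalizing $g$ proves (b).

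*Proof in regime (R).* For a unit row, $F(h)=\sum_jh_j\omega_j$. Here $\omega_j$ is the conditional mean of $(\sum_aN_ah_a^2)^{-1/2}$ given that the current index is $j$, averaged over positions $i$.

Exchanging $j$ and $l$ in the current permutation couples the conditional laws for $j$ and $l$. If $l$ has already appeared in this epoch, the sum $\sum_aN_ah_a^2$ is unchanged. Otherwise it changes by $h_l^2-h_j^2$. The second case has probability $(m-i)/(m-1)$, whose average over $i$ is $\frac12$. The sum always lies in $[w/(3m),2w/m]$, so

$$\omega_l-\omega_j=c_{jl}(m/w)^{3/2}(h_j^2-h_l^2),\qquad c\le c_{jl}\le C.$$

Comparing each $\omega_j$ with the weight of an entry of least magnitude gives (a). For (b), normalize $(2,-(1-\tau),-(1-\tau),0,\dots,0)$ with $0<\tau<1$. Its sum is at least $c\tau$, and its $\hat F$ is at most $C\tau-c\delta$. Take $\tau$ to be a small multiple of $\delta$. ∎

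*Proof of Lemma 3.* If $p\le12$, use the row $g$ of Lemma 6 together with zero rows. Then $D<0$ and $\rho\le C\sqrt m/\delta\le C\Psi$.

Otherwise let $\ell=\lfloor p/6\rfloor$. Take $\ell$ cyclic shifts of $g/\sqrt\ell$ as rows, and add one unit row $h$ with

$$\sum_jh_j=\beta:=\min\{c_1\delta\ell^{1/4},\sqrt{m/2}\}.$$

Set the remaining rows to zero. Such an $h$ can be supported on any set of at least $m/2$ indices.

For the full version, $3k\ell\le m/2$, so we may give all the rows disjoint supports. Every window matrix is then diagonal. Thus in both versions $D$ is a sum over rows, and Lemma 6 gives

$$\sqrt{w/m}\,D(G)\le C\beta(\beta+\delta)-c\delta^2\sqrt\ell<0$$

for a small absolute constant $c_1$. Finally, $\rho(G)\le\sqrt{2m}/\beta\le C\max\{1,\Psi\}$. ∎

## Appendix D: Proof of Lemma 4

Scaling all components by a positive constant changes neither the iterates nor $r$, so assume that $\mu=b/m$ is a unit vector. Use orthonormal coordinates $y$ with $y_1=\mu^\top x$. Choose smooth functions $\phi,\chi$ with $0\le\phi'\le1$ and $0\le\chi\le1$ such that:

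- $\phi'=0$ on $(-\infty,0]$ and $\phi'=1$ on $[1,\infty)$;
- $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

For small $\varepsilon>0$, define

$$f=\phi(y_1)+\varepsilon\chi(y_1)\sum_{l\ge2}\cos(y_l/\varepsilon),\qquad f_j=f+(g_j-\mu)^\top\Phi,$$

$$\Phi_1=\phi(y_1),\qquad\Phi_l=y_l-\tfrac\varepsilon2\chi(y_1)\sin(2y_l/\varepsilon)\quad(l\ge2).$$

The $f_j$ average to $f$ and satisfy (A1) and (A2). Let $\Phi'$ denote the Jacobian. There are three regions.

- For $y_1\ge2$, we have $\Phi'=I$, $\nabla f=\mu$ and $\nabla f_j=g_j$.
- For $1\le y_1\le2$, we have $\|\nabla f\|\ge1-O(d\varepsilon)$ and $\|\Phi'\|\le2+O(d\varepsilon)$.
- For $y_1\le1$, the Jacobian is diagonal with entries $\phi'$ and $2\sin^2(y_l/\varepsilon)$, while $\nabla f$ has entries $\phi'$ and $-\sin(y_l/\varepsilon)$.

So $\|\Phi'\|\le3\|\nabla f\|$ everywhere when $\varepsilon$ is small. Hence

$$\frac1m\sum_j\|\nabla f_j\|^2\le\|\nabla f\|^2+\frac{\|\Phi'\|^2}m\sum_j\|g_j-\mu\|^2\le\big(1+9(\rho^2-1)\big)\|\nabla f\|^2.$$

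Now suppose $D(G)<0$, and consider the run on the linear functions. For $t>Q$, the variables $X_t=b^\top\sum_iu_{t,i}$ are bounded and identically distributed with mean $D(G)$. Each depends only on $\pi_{t-Q},\dots,\pi_t$. Apply the strong law on each residue class modulo $Q+1$, and sum by parts. This gives

$$b^\top(x_T-x_1)=-(2\eta D(G)+o(1))\sqrt T\to+\infty\quad\text{almost surely}.$$

The infimum of $b^\top(x_{t,i}-x_1)$ is therefore almost surely finite, and it does not depend on $x_1$. If $b^\top x_1$ is large enough, the linear run stays in $\{y_1\ge2\}$ with probability at least $0.99$, and surely in a fixed order. On that event it coincides with the run on the $f_j$. ∎

## Appendix E: Proof of Theorem 4

Theorem 1(b) covers any finite set of values of $m$, so assume that $m$ exceeds a large absolute constant.

**The problem.** Call the first two coordinates $y$ and $z$. Put $A=K\sqrt m$, where the absolute constant $K\ge1$ is chosen below. Let $G$ have:

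- $n=\lfloor m/2\rfloor$ columns $e_y$;
- one column $Ae_z$, the *spike*;
- one column $-\frac34Ae_z$, the *pusher*;
- zero columns otherwise, called *quiet*.

Then $b^\top x=ny+Az/4$ and $\rho(G)\le CK$. Start from the problem given by Lemma 4.

Call the intervals $[\nu^2,\nu^2+e^{-\nu}]$, $\nu=1,2,\dots$, *gaps*. Choose a smooth $\psi\ge0$ that vanishes on $(-\infty,1]$ and equals $\varepsilon_\nu\exp(e^z)$ between gaps $\nu$ and $\nu+1$. Join these pieces by smooth cutoffs inside the gaps. By choosing the $\varepsilon_\nu>0$ small enough, we make $\sup\psi$, $\sup|\psi'|$ and $\int\psi$ as small as we wish.

Subtract $\zeta(b^\top x)\int_0^z\psi$ from each quiet component. Here $\zeta$ is smooth, equals $0$ below $s_0$, and equals $1$ above $s_0+1$. For small $\psi$, this term has bounded Hessian and gradient norm at most $\|b\|/(2m)$. So (A1)–(A3) still hold, with $r\le CK$. We also arrange that $m\psi^2\le A^2/1000$.

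On $\{b^\top x>s_0+1\}$ the gradients are $e_y$, $Ae_z$, $-\frac34Ae_z$ and $-\psi(z)e_z$. We analyze the process that uses these gradients everywhere, and then show that it stays in this half-space. Its window matrices are diagonal, so the two versions agree.

The coordinate $y$ never increases. In epoch $t$ it falls by at most $\eta_t\sum_{l\le n}l^{-1/2}\le2\sqrt m\,\eta_t$. Only the spike lowers $z$, and by at most $\eta_t$.

**A favorable event.** Group the epochs as $t,\dots,t+3$ with $t\equiv1\pmod4$. Call a position *early* if it is at most $m/4$, *late* if it exceeds $3m/4$, and *middle* otherwise. Let $E_t$ be the event that:

- the pusher precedes the spike in all four epochs;
- both are early in epochs $t$ and $t+2$, and both are late in epochs $t+1$ and $t+3$;
- in each of epochs $t+1$ and $t+3$, at least $m/10+1$ middle positions are quiet.

These events are independent across groups. Their probability tends to $32^{-4}$ as $m\to\infty$, so it is at least an absolute constant $c_0>0$.

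**Claim.** *There is $z_0=z_0(m,\eta)$ with the following property. If $z\ge z_0+t^{1/4}$ at the start of a group and $E_t$ occurs, then the quiet steps of the group raise $z$ by at least $m\eta_t/40$.*

During a group, $z$ sweeps an interval of length at most $4m\eta$. Choose $z_0$ so that, for every $t$, this interval has three properties:

- $e^z\eta_{t+3}/\sqrt m\ge\ln m$ and $z>2$ throughout it;
- it meets at most one gap;
- that gap is shorter than $\eta_{t+3}/10$.

The *first run* consists of the steps after the spike of epoch $t$, through the last middle position of epoch $t+1$. The *second run* is defined in the same way from epochs $t+2$ and $t+3$. Neither run contains a spike or a pusher, so $z$ is nondecreasing along each. The window of every middle step in the final epoch of a run lies inside that run.

Suppose the interval swept by a run meets no gap. Then $\psi$ is nondecreasing along the run, with $(\ln\psi)'=e^z$. At the first quiet middle step of its final epoch, the current $z$-gradient is the largest in the window. This step raises $z$ by at least $\eta_{t+3}/\sqrt m$, which multiplies $\psi$ by at least $m$. By induction, each later quiet step of the run has a $z$-gradient at least $m$ times every other one in its window. Each such step raises $z$ by at least $\eta_{t+3}/2\ge\eta_t/4$. This gives the claimed gain.

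It remains to treat the case in which the first run meets gap $\nu$, and so ends with $z\ge\nu^2$. Four large gradients occur between the runs: pusher, spike, pusher, spike. The large gradients in the window of each are exactly itself and the earlier ones in this list. Their squares sum to $\frac9{16}A^2$, $\frac{25}{16}A^2$, $\frac{34}{16}A^2$ and $\frac{50}{16}A^2$, respectively. So the four steps change $z$ by at least

$$(0.99-0.8)\eta_{t+1}+(0.5-0.57)\eta_{t+2}>\eta_{t+3}/10.$$

The second run therefore starts above the gap and meets no gap. The claim follows.

**Divergence.** While $z\ge z_0+t^{1/4}$ at the start of a group, the group raises $b^\top x$ by at least $\eta_tX_t$, where

$$X_t=\frac{Km^{3/2}}{160}\,1_{E_t}-8m^{3/2}-K\sqrt m.$$

Take $K=1600/c_0$ and $m\ge K$. The $X_t$ are then bounded and i.i.d. with positive mean. By the strong law and summation by parts, there are $a,M>0$ such that, with probability at least $0.99$,

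$$\sum_{t'<t}\eta_{t'}X_{t'}\ge a\sqrt t-M\quad\text{for all }t,$$

where $t$ and $t'$ range over the starts of groups.

Choose $x_1$ with $y<0$ and $b^\top x_1$ sufficiently large. On this event, induction over groups gives $b^\top x_t\ge b^\top x_1-M+a\sqrt t$. Indeed, this bound and $y<0$ imply $z\ge4b^\top x_t/A\ge z_0+t^{1/4}$, so the claim applies to the group starting at $t$.

Movement within a group is bounded, so the process never leaves $\{b^\top x>s_0+1\}$. It is therefore the true run. On this half-space, $f=b^\top x/m+O(1)$ and $\|\nabla f\|\ge n/m$. Hence $f(x_t)\to\infty$ while the gradient norm stays bounded away from zero. ∎
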